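# Dissecting the Sign: Optimal Rates without Axis Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sign-based optimizers are thought to need problems that are nearly aligned with the coordinate axes, and their standard theory leaves no room for acceleration. Are these limits real? We study overparameterized problems in a generic basis, whose gradients lie in a random $n$-dimensional subspace of $\mathbb R^d$. On all smooth, strongly convex losses on that subspace simultaneously, the scaled sign of Nesterov's momentum converges linearly with time constant
$$O\big(\sqrt\kappa+\kappa\,(n/d)^2\log^3(ed/n)\big).$$
It matches gradient descent at $d=2n$. Once $d/n$ exceeds about $\kappa^{1/4}$, it is optimal among all stochastic first-order methods, in both iterations and samples. Acceleration extends to full-rank convex losses of small effective rank. For plain sign descent we determine the cost of a random rotation on every quadratic, up to constants: rotating can make the method faster by a factor of order $d$. The known counterexample to the generalization of sign methods also disappears in a generic basis.

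## 1 Introduction

We minimize a loss $\mathcal L:\mathbb R^d\to\mathbb R$ using stochastic gradients $g_t$ with conditional mean $\nabla\mathcal L(\theta_t)$. A basic example is a linear model with more parameters than data points,
$$\mathcal L(\theta)=\frac1n\sum_{j=1}^n\varphi_j(x_j^T\theta),\qquad d>n. \tag{1}$$
Every mini-batch gradient of (1) lies in the span of the $x_j$.

Balles and Hennig (2018) separated Adam into a sign and a variance adaptation, and found that the sign accounts for most of its behavior. On quadratics, their guarantee for a sign step is proportional to the diagonal mass of the Hessian, which they estimated at $1.57/d$ for a random eigenbasis. They inferred that sign methods depend on near-alignment, but their analysis was local and left a general comparison open. They also argued that the sign causes the poor generalization exhibited by Wilson et al. (2017). This paper asks what the sign costs when the axes have nothing to do with the problem.

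*Notation:* $\|\cdot\|$ is the Euclidean norm. The sign acts element-wise, with $\operatorname{sign}(0)=1$. We write $\theta_*$ for a minimizer, $\nabla_t=\nabla\mathcal L(\theta_t)$ and $F_t=\mathcal L(\theta_t)-\mathcal L(\theta_*)$. Given a subspace $E$, $P$ and $P^\perp$ are the projections onto $E$ and $E^\perp$. Random subspaces and rotations are Haar distributed. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 1.1 The Sign as a Velocity

Define
$$N(v)=\frac{\|v\|_1}{\sqrt d},\qquad K(v)=\tfrac12N(v)^2,\qquad h(v)=\frac{\|v\|_1}{d}\operatorname{sign}(v).$$
Then $h(v)$ is a subgradient of $K$ at $v$, and $\|h(v)\|=N(v)\le\|v\|$. We study the following method.

> **Algorithm 1 (Nesterov sign momentum).** Given $\theta_0$, $\eta>0$ and $\beta=1-\gamma\in(0,1)$, set $m_{-1}=0$ and iterate
> $$m_t=\beta m_{t-1}+g_t,\qquad p_t=\beta m_t+g_t,\qquad \theta_{t+1}=\theta_t-\eta\,h(p_t).$$

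In each step all coordinates move by the same amount. The direction is that of Lion (Chen et al., 2023) with $(\beta_1,\beta_2)=(\beta^2,\beta)$, and the step size is proportional to the mean absolute entry of $p_t$. There is no error feedback and no injected noise.

Think of $K$ as a kinetic energy and $h$ as the corresponding velocity. The obstacle to acceleration is that $K$ has kinks. These are measured by
$$B(p,e)=K(p+e)-K(p)-\langle h(p),e\rangle,$$
which can be of order $\|p\|\|e\|$, where a smooth energy would give $\|e\|^2$.

A vector in a random $n$-dimensional subspace, however, cannot have many more than $n$ entries that are unusually close to zero. There the kinks have relative size about $n/d$. Nesterov's look-ahead turns out to absorb them to first order, so that only $(n/d)^2$ enters the rate.

### 1.2 Overview

Section 2 contains the main result, Theorem 1, and its extension to full-rank losses. Section 3 removes the momentum and determines the speed of sign descent on randomly rotated quadratics. It also shows that no sign method can satisfy the guarantee of Theorem 1 on axis-aligned problems. Section 4 turns to generalization. Proofs are in the supplementary material.

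### 1.3 Related Work

Sign descent is steepest descent for the $\ell_\infty$ norm. Karimi et al. (2016) proved linear convergence in that geometry, and Balles et al. (2020) related its smoothness constant to axis alignment. Xie et al. (2025) explain Adam's advantage through the same geometry and show experimentally that rotation degrades it. With weight decay, sign descent has rate $1/T$ on smooth convex losses (Xie and Li, 2024). Under $\ell_\infty$-smoothness alone, no method beats $1/T$ by more than a logarithm for $T\le d$ (Guzmán and Nemirovski, 2015).

Bernstein et al. (2018) observed that sign methods compete with SGD *if* the gradients along the run are dense. Sharp risk curves and scaling laws are known for signSGD in one-pass linear regression (Xiao et al., 2025; Kim et al., 2026), where sampling noise smooths the sign. Our results allow zero noise and non-quadratic losses. We know of no earlier accelerated rate for a method that moves along the sign of a momentum average.

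Random rotations and redundant frames are established tools for compressing gradients (Vargaftik et al., 2021; Safaryan et al., 2022). There the decoded gradient is passed to an ordinary optimizer. One could likewise treat the projected sign as a gradient with relative error of order $\sqrt{n/d}$. Acceleration is known to tolerate relative error $O(\kappa^{-1/4})$ (see Vasin and Gasnikov, 2026), so that route would ask for $d/n\gtrsim\sqrt\kappa$. Theorem 1 needs only about $\kappa^{1/4}$.

The proofs borrow several ideas. Non-Euclidean kinetic energies and Lyapunov functions with a cross term appear in Maddison et al. (2018) and, for Lion, in Chen et al. (2024). Paying for a gradient prediction with co-coercivity goes back to gradient extrapolation (Lan and Zhou, 2018). Part (a) of Lemma 1 is Kashin's theorem (1977). Part (b) is a close relative of the approximate invertibility estimate of Matsumoto and Mazumdar (2022) in one-bit compressed sensing, and we give a short direct proof.

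### 1.4 The Sign on a Random Subspace

For $d\ge2n$, put
$$\delta=\frac nd\,\log^{3/2}\frac{ed}{n}\;\le\;2 .$$

**Lemma 1.** *There are absolute constants $c_0\in(0,1]$ and $C_0$ such that, for $d\ge2n$, a random $n$-dimensional subspace $E\subset\mathbb R^d$ has the following properties with probability at least $1-Ce^{-cn}$.*

*(a) $N(v)\ge c_0\|v\|$ for all $v\in E$.*

*(b) For all $p,e\in\mathbb R^d$, with $r=\|P^\perp p\|+\|P^\perp e\|$,*
$$B(p,e)\le C_0\big(\|e\|^2+\delta N(p)\|e\|+r^2+N(p)\,r\big).$$
(Proof in §A.2)

We call such a subspace *generic*. This is a single event, which involves neither the loss nor the trajectory. Both properties pass to subspaces, so for higher confidence one may replace $n$ by any larger integer up to $d/2$.

The value of $\delta$ is optimal up to the logarithm: property (b) forces $C_0\delta\ge(n-1)/d$ for every $n$-dimensional subspace (§A.2).

## 2 How Fast Can the Sign Be?

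**Model Problem.** *The loss depends only on $P\theta$, where $E$ has dimension $n\le d/2$. On $E$ it is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu$. The stochastic gradients are $g_t=\nabla_t+\xi_t$, where $\xi_t\in E$ has conditional mean zero given the past and $\mathbf E\|\xi_t\|^2\le\sigma^2$.*

In (1), $E$ is the row space of the data matrix. It is a random subspace whenever the features are randomly rotated, or are Gaussian random projections of an arbitrary data set. The noise need not be Gaussian or symmetric.

### 2.1 Acceleration

**Theorem 1.** *Let $E$ be generic. Run Algorithm 1 on the model problem with*
$$0<\gamma\le\frac{c}{\sqrt\kappa+\kappa\delta^2},\qquad \eta=\frac{16\gamma^2}{c_0^2\mu}.$$
*Then, for every $\theta_0$ and every $t\ge0$,*
$$\mathbf E F_t\le 6\,e^{-c\gamma t}F_0+C\,(\gamma+\delta^2)\,\frac{\sigma^2}{\mu}.$$
(Proof in §A.3)

The loss and the starting point may be chosen adversarially after $E$ has been drawn, and there is no restriction on the horizon. At $d=2n$ the theorem already gives the rate $O(\kappa\log(1/\varepsilon))$ of gradient descent, with no dependence on the dimension.

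**Corollary 1.** *Suppose also that $d\ge Cn\,\kappa^{1/4}\log^{3/2}(e\kappa)$, and that a batch of size $b$ has variance at most $\sigma^2/b$. For $\varepsilon\le F_0/2$, Algorithm 1 with restarts and doubling batch sizes reaches $\mathbf EF\le\varepsilon$ using*
$$O\Big(\sqrt\kappa\log\frac{F_0}\varepsilon\Big)\ \text{iterations and}\quad O\Big(\sqrt\kappa\log\frac{F_0}\varepsilon+\frac{\sigma^2}{\mu\varepsilon}\Big)\ \text{samples}.$$
(Proof in §A.3)

Both counts match the dimension-free lower bounds for all first-order methods (Nemirovski and Yudin, 1983; see also Ghadimi and Lan, 2013). In this regime, discarding the relative magnitudes of the update's coordinates costs only a constant factor.

### 2.2 Incorporating Weight Decay

Hessians often have many small eigenvalues rather than an exact kernel. To cover this case, add decoupled weight decay by changing the last step of Algorithm 1 to
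$$\theta_{t+1}=\beta\theta_t-\eta\,h(p_t). \tag{2}$$

**Theorem 2.** *Let $E$ be generic and let $A=LP+\tau P^\perp$ with $0<\tau\le L$. Let $\mathcal L$ be convex with a minimizer $\theta_*$, and suppose that for all $\theta,v$,*
$$\mathcal L(\theta+v)\le\mathcal L(\theta)+\langle\nabla\mathcal L(\theta),v\rangle+\tfrac12v^TAv .$$
*Run (2) with exact gradients, $\eta=c/L$ and $\max\{\delta^2,(\tau/L)^{1/4}\}\le\gamma\le\frac12$. Then*
$$F_t\le2e^{-\gamma t/2}F_0+C\gamma^2L\,d\,\|\theta_*\|_\infty^2 .$$
(Proof in §A.4)

To apply this, take any convex loss whose Hessians are dominated by one matrix with top eigenvalue $L$ and trace $L\,d_{\rm eff}$. Rotate the loss at random, and let $E$ be the top $n$-dimensional eigenspace of the rotated matrix.

We may take $\tau=Ld_{\rm eff}/n$ for $n\ge d_{\rm eff}$. Moreover, $d\|\theta_*\|_\infty^2\le C\|\theta_*\|^2\log d$ with probability at least $1-1/d$. With $\theta_0=0$ and $\gamma=4\log T/T$, we obtain
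$$F_T\le C\,\frac{L\|\theta_*\|^2}{T^2}\,\log d\,\log^2T$$
whenever this $\gamma$ is admissible. Choosing $n\approx d^{8/9}d_{\rm eff}^{1/9}$ admits horizons up to $(d/d_{\rm eff})^{2/9}$, ignoring logarithms. Over that range, sign momentum attains Nesterov's rate, up to logarithms, on full-rank losses.

## 3 What Does a Rotation Cost?

We now consider plain sign descent on $\mathcal L(\theta)=\frac12(\theta-\theta_*)^TQ(\theta-\theta_*)$. Here $Q\succeq0$ has any rank $n\ge1$, nullity $k=d-n$ and pseudo-inverse $Q^+$. Its extreme nonzero eigenvalues are $\lambda_{\min}$ and $\lambda_{\max}$, and $\kappa$ is their ratio.

### 3.1 A Global Comparison

Set
$$L_\infty=\max_{s\in\{\pm1\}^d}s^TQs,\qquad D^2=\max\{v^TQ^+v:\ v\in\operatorname{range}Q,\ \|v\|_1\le1\}.$$
Consider $\theta_{t+1}=\theta_t-\alpha_t\operatorname{sign}(\nabla_t)$ with the standard step $\alpha_t=\|\nabla_t\|_1/L_\infty$. Let $T(Q)$ be the least $t$ such that $F_t\le F_0/4$ from every starting point.

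**Lemma 2.** *We have $\frac14L_\infty D^2\le T(Q)\le3L_\infty D^2$. The upper bound also holds with exact line search.* (Proof in §A.5)

The upper bound is the argument of Karimi et al. (2016). For diagonal $Q$ the two step rules coincide, and the lemma gives
$$T(Q)\asymp\frac{\operatorname{tr}Q}{\lambda_{\min}}. \tag{3}$$

**Theorem 3.** *Let $Q=R\Lambda R^T$, where $\Lambda\ne0$ is any nonnegative diagonal matrix and $R$ is a random rotation. Put $\ell_k=\log\frac{ed}{k+1}$. For each $\varepsilon>0$, with probability at least $1-\varepsilon$,*
$$T(Q)\asymp\lambda_{\max}\left(\frac{\ell_k}{\lambda_{\min}}+\min\Big\{1,\frac{\ell_k}{k+1}\Big\}\operatorname{tr}Q^+\right),$$
*with constants that depend only on $\varepsilon$.* (Proof in §A.6)

We make three observations.

**1) Rotation can help by a factor of $d$.** For $n=d/2$ and bounded $\kappa$, the rotated problem takes $O(1)$ steps and the aligned problem takes $\Theta(d)$. This also holds for exact line search, the rule used by Balles and Hennig.

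**2) Well-conditioned full-rank problems are slow in both orientations.** Both formulas give $\Theta(d)$. This agrees with their well-conditioned experiment, in which gradient descent won clearly and the orientation hardly mattered.

**3) Ill-conditioning can replace a kernel.** For eigenvalues $j/d$, $j=1,\dots,d$, the rotated problem takes $\Theta(\kappa\log d)$ steps. This is consistent with the near tie in their rotated ill-conditioned experiment. Their aligned version of that experiment shows fast progress from a typical start, which the worst-case quantity (3) does not capture.

### 3.2 Adding Noise

Suppose that $\operatorname{range}Q$ is generic, and that the $i$-th coordinate of the stochastic gradient is Gaussian with variance $\sigma_i^2$. Put $\sigma^2=\sum_i\sigma_i^2$, $\nabla=\nabla\mathcal L(\theta)$ and $s=\operatorname{sign}(g)$. The bound $\operatorname{erf}(x/\sqrt2)\ge\frac23\frac{x}{1+x}$, Cauchy–Schwarz and Lemma 1(a) give
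$$\langle\nabla,\mathbf Es\rangle\ge\frac23\sum_i\frac{\nabla_i^2}{|\nabla_i|+\sigma_i}\ge\frac23\,\frac{\|\nabla\|_1^2}{\sqrt d\,(\|\nabla\|+\sigma)}\ge\frac{2c_0^2}3\,\frac{\sqrt d\,\|\nabla\|^2}{\|\nabla\|+\sigma}.$$
Since $s^TQs\le d\lambda_{\max}$, the expected improvement with the best step size satisfies
$$\frac{\langle\nabla,\mathbf Es\rangle^2}{2\,\mathbf E[s^TQs]}\ge\frac{c\,\|\nabla\|^4}{\lambda_{\max}(\|\nabla\|^2+\sigma^2)}.$$
Up to a constant, this is the usual guarantee for SGD. It holds at every point and every noise level, and the diagonal mass of $Q$ plays no role.

### 3.3 Limits for All Sign Methods

Theorem 1 assumes a large kernel and a generic orientation. Neither assumption can be dropped, whatever the choice of momentum and step sizes.

**Proposition 1.** *Consider any method with updates $\theta_{t+1}=\theta_t-\alpha_ts_t$, where $\alpha_t\in\mathbb R$ and $s_t\in\{\pm1\}^d$. Suppose that $F_t\le Me^{-t/H}F_0$ for all $t$ and all $\theta_0$, with $H\ge1$. Then*
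$$H\ge\frac16\sqrt{\frac{\operatorname{tr}Q}{M\lambda_{\min}}}\ \text{ if $Q$ is diagonal},\qquad H\ge\frac16\sqrt{\frac{d}{M\kappa}}\ \text{ if $Q$ has full rank}.$$
(Proof in §A.5)

The proposition concerns bounded overshoot $M$, as in Theorem 1. It does not exclude schedules that first raise the loss by a dimension-dependent factor, such as coordinate-wise bisection on a diagonal problem.

## 4 Consequences for Generalization

Take the least-squares loss $\frac1{2n}\|X\theta-y\|^2$, where $X$ has rank $n\le d/2$ and smallest singular value $s_{\min}$. Gradient descent from zero converges to the minimum-norm solution $\theta_{\rm mn}$. Now rotate all features by a random $R$, so that the training matrix is $XR^T$ and a test point $x$ becomes $Rx$. The predictions of gradient descent do not change.

**Theorem 4.** *Condition on the event that the rotated row space is generic. Run full-batch Algorithm 1 from zero with fixed parameters as in Theorem 1. It converges to an interpolant $\theta_\infty$, and for every test point $x$,*
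$$\mathbf E\big(\langle Rx,\theta_\infty\rangle-\langle x,\theta_{\rm mn}\rangle\big)^2\le C\,\frac{\|x\|^2\|y\|^2}{d\,s_{\min}^2}.$$
(Proof in §A.7)

In the example of Wilson et al. (2017), each training point has a private feature, so $s_{\min}\ge1$. Also $\|y\|^2=n$ and $\|x\|^2\le8$, and $d$ can be increased freely by adding unused features.

In the original basis, sign descent assigns the same label to all test points. After a rotation, sign momentum reproduces the predictions of gradient descent up to $O(\sqrt{n/d})$. The failure in that example therefore requires both the sign and a special basis.

## 5 Conclusion

Axis alignment can help a sign method, but it is not required. On overparameterized problems in a generic basis, sign momentum matches gradient descent. With modestly more overparameterization it is an optimal first-order method, and on least squares its predictions approach those of the minimum-norm solution.

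Several questions remain open. Lemma 1 is sharp up to logarithms, but we have not shown that the term $\kappa\delta^2$ is necessary for the algorithm. Our step size scales with $\|p_t\|_1$, so the acceleration results do not cover predetermined schedules or Adam. For well-conditioned full-rank quadratics in a random basis, we do not know whether some schedule gives a nearly dimension-free linear rate from a typical start.

---

# Supplementary Material

## A Mathematical Details

### A.1 Results Used from the Literature

**(F1) Sections of $\ell_1$** (Kashin, 1977; Garnaev and Gluskin, 1984; Foucart and Rauhut, 2013, Chs. 9–10). For a subspace $E$ of codimension $k<d$, let
$$\rho(E)=\max_{0\ne v\in E}\frac{\|v\|}{\|v\|_1},\qquad\rho_k^2=\min\Big\{1,\frac{\ell_k}{k+1}\Big\}.$$
Every such $E$ has $\rho(E)\ge c\rho_k$. A random one has $\rho(E)\le C\rho_k$ with probability at least $1-Ce^{-ck}$.

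**(F2) Relative VC bound** (a consequence of Boucheron et al., 2005, Thm. 5.1). Let $w_1,\dots,w_d$ be i.i.d., and let $\mathcal A$ be a class of sets that cuts out at most $\mathcal S$ subsets of any $2d$ points. With probability at least $1-\varepsilon$, every $A\in\mathcal A$ satisfies
$$\#\{i:w_i\in A\}\le2d\,\mathbf P[w_1\in A]+4\log(4\mathcal S/\varepsilon).$$

**(F3) Gaussian matrices** (Vershynin, 2018, §§7.3, 8.7). The singular values of a standard Gaussian $d\times n$ matrix $G$, $n\le d$, lie within $\sqrt n+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$. For bounded sets $U,V$, Chevet's inequality states that
$$\mathbf E\sup_{u\in U,v\in V}\langle u,Gv\rangle\le w(U)\operatorname{rad}(V)+w(V)\operatorname{rad}(U).$$
Here $w$ is Gaussian width and $\operatorname{rad}$ is the largest norm in the set.

**(F4) Co-coercivity** (Nesterov, 2004, Thm. 2.1.5, after a change of variables). If a convex $\mathcal L$ satisfies the quadratic upper bound of Theorem 2 with $A\succ0$, then
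$$\mathcal L(\theta)\ge\mathcal L(\theta')+\langle\nabla\mathcal L(\theta'),\theta-\theta'\rangle+\tfrac12\|\nabla\mathcal L(\theta)-\nabla\mathcal L(\theta')\|_{A^{-1}}^2 .$$
In particular, $\|\nabla_t\|_{A^{-1}}^2\le2F_t$.

### A.2 The Sign on a Random Subspace

*Proof of Lemma 1.* Part (a) is (F1) with $k\ge d/2$. For (b), define
$$S(p,e)=d^{-1/2}\sum_i(|e_i|-|p_i|)_+ .$$
For scalars, $|p+e|-|p|-\operatorname{sign}(p)e\le2(|e|-|p|)_+$. Also,
$$K(p+e)-K(p)=N(p)\big(N(p+e)-N(p)\big)+\tfrac12\big(N(p+e)-N(p)\big)^2 .$$
Together these give
$$B(p,e)\le2N(p)S(p,e)+\tfrac12\|e\|^2 . \tag{4}$$

Write $E=\operatorname{range}G$, where $G$ has independent standard Gaussian rows $w_1,\dots,w_d\in\mathbb R^n$. Put $\ell=\log(ed/n)$ and $u=4\sqrt\ell$. We work on the intersection of three events.

*Singular values.* By (F3), all singular values of $G$ lie in $[0.2\sqrt d,1.8\sqrt d]$, except with probability $2e^{-cd}$.

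*Large entries.* There are at most $2^n\binom dn\le e^{2n\ell}$ signed sums of $n$ distinct rows. Each has norm at most $\sqrt n(\sqrt n+\sqrt{6n\ell})\le nu$, except with probability $e^{-3n\ell}$. So, except with probability $e^{-n}$, for every unit vector $b$ the $n$ largest values of $|\langle w_i,b\rangle|$ sum to at most $nu$. All the other values are then at most $u$, and
$$\sum_i(|\langle w_i,b\rangle|-u)_+\le nu . \tag{5}$$

*Wedges.* Consider the sets
$$A_{a,b,s}=\{w:\ |\langle w,a\rangle|\le|\langle w,b\rangle|,\ |\langle w,b\rangle|>s\}.$$
Each is the same Boolean combination of six affine half-spaces, so Sauer's lemma gives $\log\mathcal S\le Cn\ell$. By (F2), except with probability $e^{-n}$, all $a,b,s$ satisfy
$$\#\{i:w_i\in A_{a,b,s}\}\le2d\,\mathbf P[w\in A_{a,b,s}]+Cn\ell . \tag{6}$$

Now let $p=Ga\ne0$ and $e=Gb$ with $\|b\|=1$. Integrating (6) over $s\in[0,u]$ and adding (5) gives
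$$\sqrt d\,S(p,e)\le\sum_i|e_i|\mathbf 1_{\{|p_i|\le|e_i|\}}\le2d\,\mathbf E\Big[|\langle w,b\rangle|\mathbf 1_{\{|\langle w,a\rangle|\le|\langle w,b\rangle|\}}\Big]+Cn\ell^{3/2}.$$

The expectation is at most $4/\|a\|$. This is immediate if $\|a\|\le2$. Otherwise write $\langle w,a\rangle=\|a\|Z_1$ and $\langle w,b\rangle=Z_1\cos\phi+Z_2\sin\phi$, with $Z_1,Z_2$ independent standard normals. On the event in the indicator, $|Z_1|\le2|Z_2|/\|a\|$ and $|\langle w,b\rangle|\le2|Z_2|$. The claim follows from $\mathbf P[|Z_1|\le x]\le x$.

By homogeneity and the singular value bounds,
$$\|p\|\,S(p,e)\le C\big(\|e\|^2+\delta\|p\|\|e\|\big)\qquad\text{for all }p,e\in E. \tag{7}$$

For arbitrary $p,e$, put $p'=Pp$ and $e'=Pe$. We have
$$S(p,e)\le S(p',e')+r,\quad S(p',e')\le\|e\|,\quad N(p)\le\|p'\|+r,\quad\|p'\|\le\frac{N(p)+r}{c_0}.$$
Applying (7) to $p',e'$ yields
$$N(p)S(p,e)\le N(p)r+r\|e\|+C\|e\|^2+C\delta\,(N(p)+r)\|e\| .$$
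Since $\delta\le2$, inserting this in (4) proves (b). ∎

*Sharpness.* Let $E$ be any subspace of dimension $n\ge2$, and let $I$ index the $n-1$ largest diagonal entries of $P$. Some nonzero $p\in E$ vanishes on $I$.

For random signs $s$ supported on $I$, we have $\mathbf E\|Ps\|^2\ge(n-1)n/d$. So there is a unit vector $e=Ps/\|Ps\|\in E$ with $\sum_{i\in I}|e_i|\ge(n-1)/\sqrt d$. Then
$$B(p,te)+B(p,-te)\ge2tN(p)\,\frac{n-1}{d}\qquad(t>0).$$
Letting $t\downarrow0$ in (b) gives $C_0\delta\ge(n-1)/d$.

### A.3 Acceleration

Two inequalities serve for both Theorems 1 and 2. First, Lemma 1(b) and Young's inequality give, for every $b\in(0,1]$,
$$B(p,e)\le bN(p)^2+C\Big(1+\frac{\delta^2}b\Big)\|e\|^2+\frac{Cr^2}{b}. \tag{8}$$

Second, put $h_t=h(p_t)$ and $e_t=g_{t+1}-g_t$, so that $m_{t+1}=p_t+e_t$. Convexity of $K$ gives $K(p_t)-\langle h_t,g_t\rangle\le K(\beta m_t)$. Hence
$$K(m_{t+1})\le\beta^2K(m_t)+\langle h_t,g_{t+1}\rangle+B(p_t,e_t). \tag{9}$$
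Because of the look-ahead, the error term involves only the *change* in the gradient. We write $H_t=F_t+\eta K(m_t)$ for the total energy.

*Proof of Theorem 1.* The vectors $g_t,m_t,p_t$ lie in $E$, so $r=0$ in (8). Put $a=c_0^2\gamma/6$ and $b=c_0^2a/24$. The choice of $\eta$ gives
$$\Big(1+\frac{\delta^2}b\Big)\eta L\le C(\gamma^2+\gamma\delta^2)\kappa . \tag{10}$$
By the choice of $c$ in the theorem, (10) is smaller than any prescribed absolute constant. In particular, $\eta L\le1/8$.

*Step 1: energy.* Let $\Delta_t=\nabla_{t+1}-\nabla_t$. By (F4) with $A=LI$,
$$F_{t+1}\le F_t-\eta\langle h_t,\nabla_{t+1}\rangle-\frac{\|\Delta_t\|^2}{2L}.$$
Adding $\eta$ times (9), and using $1-\beta^2\ge\gamma$, gives
$$H_{t+1}-H_t\le-\gamma\eta K(m_t)+\eta\langle h_t,\xi_{t+1}\rangle+\eta B(p_t,e_t)-\frac{\|\Delta_t\|^2}{2L}.$$

Apply (8) with $\|e_t\|^2\le2\|\Delta_t\|^2+2\|\xi_{t+1}-\xi_t\|^2$. By (10), the total coefficient of $\|\Delta_t\|^2$ is nonpositive. By Lemma 1(a) and $\|\nabla_t\|^2\le2LF_t$,
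$$\eta N(p_t)^2\le3\eta\big(\|m_t\|^2+\|\nabla_t\|^2+\|\xi_t\|^2\big)\le\frac6{c_0^2}H_t+3\eta\|\xi_t\|^2 .$$
Write $\nu=\eta\sigma^2(1+\delta^2/\gamma)$. Since $h_t$ is determined before $\xi_{t+1}$ is drawn,
$$\mathbf E[H_{t+1}-H_t]\le\mathbf E\Big[-\gamma\eta K(m_t)+\frac a4H_t\Big]+C\nu . \tag{11}$$

*Step 2: cross term.* Let $W_t=\langle\theta_t-\theta_*,m_t\rangle$. Since $m_t\in E$, strong convexity and Lemma 1(a) give
$$|W_t|\le\sqrt{\frac{2F_t}\mu}\,\frac{\sqrt{2K(m_t)}}{c_0}\le\frac{H_t}{c_0\sqrt{\eta\mu}}=\frac{H_t}{4\gamma}. \tag{12}$$
The updates give
$$W_{t+1}=\beta W_t-\beta\eta\langle h_t,m_t\rangle+\langle\theta_{t+1}-\theta_*,g_{t+1}\rangle .$$
By convexity, the last term has expectation at least $\mathbf EF_{t+1}$. For the middle term,
$$\eta|\langle h_t,m_t\rangle|\le\eta\|p_t\|\|m_t\|\le\eta\Big(\tfrac32\|m_t\|^2+\|\nabla_t\|^2+\|\xi_t\|^2\Big)\le\frac3{c_0^2}\eta K(m_t)+\frac{F_t}4+\eta\|\xi_t\|^2 .$$
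Using (12) to bound $\gamma W_t$, we obtain
$$\mathbf E\big[(F_{t+1}-W_{t+1})-(F_t-W_t)\big]\le\mathbf E\Big[-\frac34F_t+\frac3{c_0^2}\eta K(m_t)+\frac{H_t}4\Big]+\eta\sigma^2 . \tag{13}$$

*Step 3: combination.* Let $V_t=H_t+a(F_t-W_t)$. By (12), $H_t/2\le V_t\le2H_t$.

Add $a$ times (13) to (11). The explicit coefficient of $\eta K(m_t)$ becomes $-\gamma/2$, which is at most $-3a/4$. That of $F_t$ is $-3a/4$, and the two $H_t$ terms add up to $aH_t/2$. Therefore
$$\mathbf EV_{t+1}\le\mathbf EV_t-\frac a4\mathbf EH_t+C\nu\le\Big(1-\frac a8\Big)\mathbf EV_t+C\nu .$$
Since $m_0=g_0$, we have $\mathbf EV_0\le3F_0+\eta\sigma^2$. Iterating gives
$$\mathbf EH_t\le6e^{-at/8}F_0+C\nu/\gamma . \tag{14}$$
Finally, $F_t\le H_t$ and $\nu/\gamma\le C(\gamma+\delta^2)\sigma^2/\mu$. ∎

*Proof of Corollary 1.* The assumption on $d$ gives $\delta^2\le\kappa^{-1/2}$, so we may take $\gamma=c/\sqrt\kappa$. A run of $C\sqrt\kappa$ steps with batch size $b$ takes the expected error from $F$ to at most $F/4+C\sigma^2/(\mu\sqrt\kappa\,b)$.

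In run $j$, use $b_j=1+\lceil C2^j\sigma^2/(\mu\sqrt\kappa F_0)\rceil$. By induction, the expected error after $j$ runs is at most $2^{-j}F_0$. Summing the costs over $j\le\lceil\log_2(F_0/\varepsilon)\rceil$ gives both counts. ∎

### A.4 Weight Decay

*Proof of Theorem 2.* Here $g_t=\nabla_t$. Take $\beta$ times (F4) for the pair $(\theta_t,\theta_{t+1})$, and add $\gamma$ times the convexity inequality for $(\theta_*,\theta_{t+1})$. Since $\theta_{t+1}-\beta\theta_t=-\eta h_t$ and $\beta\ge1/2$,
$$F_{t+1}\le\beta F_t-\eta\langle h_t,\nabla_{t+1}\rangle-\gamma\langle\theta_*,\nabla_{t+1}\rangle-\frac{\|e_t\|^2}{8L}-\frac{\|P^\perp e_t\|^2}{8\tau}. \tag{15}$$

Set
$$Z=\frac{\gamma^2d\,\|\theta_*\|_\infty^2}\eta,\qquad \Psi_t=H_t+\gamma\langle\theta_*,m_t\rangle+Z .$$
Hölder's and Young's inequalities give $\gamma|\langle\theta_*,m_t\rangle|\le\frac12\eta K(m_t)+Z$. Hence $\Psi_t\ge\max\{F_t,H_t/2\}$ and $\Psi_0\le2F_0+2Z$. Adding $\eta$ times (9) to (15) yields
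$$\Psi_{t+1}\le\beta\Psi_t+\gamma Z+\eta B(p_t,e_t)-\frac{\|e_t\|^2}{8L}-\frac{\|P^\perp e_t\|^2}{8\tau}.$$

Apply (8) with $b=\gamma/32$. The resulting terms are handled as follows.

- Since $\delta^2\le\gamma$, $\eta L=c$ and $\eta\tau\le c\gamma^4$, the terms in $\|e_t\|^2$ and $\|P^\perp e_t\|^2$ are absorbed when $c$ is small.
- We have $\eta N(p_t)^2\le4\eta K(m_t)+2\eta\|\nabla_t\|^2\le4H_t$.
- Let $Y_t=\|P^\perp m_{t-1}\|^2$. By (F4), $\|P^\perp\nabla_t\|^2\le2\tau F_t$. Since $p_t=\beta^2m_{t-1}+(1+\beta)\nabla_t$, it follows that $\|P^\perp p_t\|^2\le2Y_t+16\tau F_t$.

So there is an absolute constant $C_1$, independent of the small constant $c$, such that
$$\Psi_{t+1}\le\beta\Psi_t+\gamma Z+\frac\gamma8H_t+\frac{C_1\eta}\gamma(Y_t+\tau F_t).$$

Convexity of the squared norm gives $Y_{t+1}\le\beta Y_t+2\tau F_t/\gamma$. Put $V_t=\Psi_t+2C_1\eta Y_t/\gamma^2$. Then
$$V_{t+1}\le\beta\Psi_t+\Big(1-\frac\gamma2\Big)\frac{2C_1\eta}{\gamma^2}Y_t+\gamma Z+\frac\gamma8H_t+\frac{5C_1\eta\tau}{\gamma^3}F_t .$$
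For small $c$, the last two terms total at most $\gamma H_t/4\le\gamma\Psi_t/2$. Thus $V_{t+1}\le(1-\gamma/2)V_t+\gamma Z$. As $Y_0=0$, we conclude that $F_t\le V_t\le2e^{-\gamma t/2}F_0+2Z$. ∎

### A.5 Analysis on Quadratics

Both lower bounds use the same starting point. Let $v$ attain the maximum defining $D$, and set $\theta_0=\theta_*+Q^+v$. Then $F_0=D^2/2$ and $\langle v,\theta_0-\theta_*\rangle=D^2$.

Since $\|v\|_1\le1$, a sign step changes this inner product by at most $|\alpha_t|$. Also $|\langle v,\theta_t-\theta_*\rangle|\le D\sqrt{2F_t}$. Therefore
$$F_t\to0\quad\Longrightarrow\quad\sum_t|\alpha_t|\ge D^2 . \tag{16}$$

*Proof of Lemma 2.* The standard step satisfies
$$F_t-F_{t+1}\ge\frac{\|\nabla_t\|_1^2}{2L_\infty}=\frac{L_\infty\alpha_t^2}2 ,$$
and exact line search decreases the loss at least as much. Since $2F_t=\nabla_t^TQ^+\nabla_t\le D^2\|\nabla_t\|_1^2$, we get
$$F_{t+1}\le\Big(1-\frac1{L_\infty D^2}\Big)F_t .$$
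This forces $L_\infty D^2\ge1$ and gives the upper bound.

For the lower bound, split time into blocks of length $T=T(Q)$. Block $j\ge0$ starts with error at most $4^{-j}F_0$. By Cauchy–Schwarz, its step sizes sum to at most $2^{-j}\sqrt{2TF_0/L_\infty}$. So (16) gives $D^2\le2\sqrt{TD^2/L_\infty}$, which is the claim. ∎

*Proof of Proposition 1.* Let $q=\min_{s\in\{\pm1\}^d}s^TQs$. The triangle inequality for the $Q$-seminorm gives
$$|\alpha_t|\sqrt q\le\sqrt{2F_t}+\sqrt{2F_{t+1}}\le2D\sqrt M\,e^{-t/(2H)} .$$
Since $\sum_te^{-t/(2H)}\le3H$, (16) implies $H\ge\sqrt{qD^2/M}/6$.

For diagonal $Q$ we have $q=\operatorname{tr}Q$ and $D^2=1/\lambda_{\min}$. For full-rank $Q$ we have $q\ge d\lambda_{\min}$ and $D^2\ge1/\lambda_{\max}$. ∎

### A.6 Random Rotations

*Proof of Theorem 3.* In this proof, constants may depend on $\varepsilon$. "Likely" means with probability at least $1-\varepsilon/10$.

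We always have $L_\infty\le d\lambda_{\max}$. If $u$ is a unit top eigenvector, then $L_\infty\ge\lambda_{\max}\|u\|_1^2$, which is likely at least $cd\lambda_{\max}$. By Lemma 2, it remains to show that
$$dD^2\asymp\ell_k/\lambda_{\min}+\rho_k^2\operatorname{tr}Q^+ .$$
Let $E=\operatorname{range}Q$.

*Upper bound.* It is likely that $\rho(E)\le\rho:=C\rho_k$. This follows from (F1) for large $k$, and from $\rho(E)\le1$ for bounded $k$. Put $V=\{v:\|v\|_1\le1,\ \|v\|\le\rho\}$ and $A=(\Lambda^+)^{1/2}$. On that event,
$$D\le\Phi(R^T),\qquad\text{where }\Phi(M)=\sup_{v\in V}\|AMv\| .$$

A standard Gaussian $d\times d$ matrix factors as $G=O|G|$, with $O$ Haar orthogonal and independent of $|G|=(G^TG)^{1/2}$. Changing the sign of a column of $R$ affects neither $Q$ nor $\Phi(R^T)$, so we may take $R^T=O$.

By symmetry, $\mathbf E|G|=\omega I$ for a scalar $\omega$. Hölder's inequality with $\mathbf E\operatorname{tr}|G|^2=d^2$ and $\mathbf E\operatorname{tr}|G|^4\le3d^3$ gives $\omega\ge\sqrt{d/3}$. Since $\Phi$ is convex and homogeneous, Jensen's inequality and (F3) give
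$$\sqrt{d/3}\;\mathbf E\Phi(R^T)\le\mathbf E\Phi(G)\le\lambda_{\min}^{-1/2}\,w(V)+\rho\sqrt{\operatorname{tr}Q^+}.$$

Splitting a Gaussian vector at height $t$ shows that $w(V)\le t+\rho\sqrt d\,e^{-t^2/4}$. Choosing $t^2=2\log(e+d\rho^2)$ gives $w(V)\le C\sqrt{\ell_k}$. Markov's inequality completes the upper bound.

*Lower bound, trace term.* Condition on $E$, and choose a unit vector $v\in E$ with $\|v\|_1=1/\rho(E)$. The eigenbasis is still Haar distributed within $E$. So $v^TQ^+v$ is distributed as $\sum_{j\le n}\lambda_j^{-1}z_j^2/\|z\|^2$, with $z$ standard Gaussian in $\mathbb R^n$.

For nonnegative weights $\pi_j$ summing to one, Chernoff's bound gives
$$\mathbf P\Big[\sum_j\pi_jz_j^2\le t\Big]\le e^{1/2}\prod_j(1+\pi_j/t)^{-1/2}\le\sqrt{et}.$$
It is also likely that $\|z\|^2\le Cd$. With (F1), it is therefore likely that
$$D^2\ge\rho(E)^2\,v^TQ^+v\ge c\rho_k^2\operatorname{tr}Q^+/d .$$

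*Lower bound, logarithmic term.* Let $u$ be a unit eigenvector for $\lambda_{\min}$. Testing with $v=u/\|u\|_1$ gives $dD^2\ge1/\lambda_{\min}$. We may therefore assume that $\ell_k$ exceeds any given constant.

Given $E$, we can write $u=Pz/\|Pz\|$ with $z$ standard Gaussian in $\mathbb R^d$. By duality,
$$D\sqrt{\lambda_{\min}}\ge\max_{v\in E,\ \|v\|_1\le1}\langle u,v\rangle=\frac{\min_{w\in E^\perp}\|z-w\|_\infty}{\|Pz\|}.$$

Let $j=C'(k+1)$, for a large integer constant $C'$. The number of indices with $|z_i|\ge\sqrt{\ell_k}$ is binomial with mean at least $c(k+1)e^{\ell_k/2}/\sqrt{\ell_k}$. For large $\ell_k$, it is likely at least $j$.

Condition on all the $|z_i|$, and fix $j$ such indices. Their signs are independent and uniform. If some $w\in E^\perp$ had $\|z-w\|_\infty<\sqrt{\ell_k}$, its restriction to these indices would lie in the same open orthant as that of $z$.

A subspace of $\mathbb R^j$ of dimension at most $k$ meets at most $2\sum_{i<k}\binom{j-1}i$ open orthants (Cover, 1965). For large $C'$, this is at most a fraction $\varepsilon/10$ of all orthants. So it is likely that no such $w$ exists. Together with the likely bound $\|Pz\|^2\le Cd$, this gives $dD^2\ge c\ell_k/\lambda_{\min}$. ∎

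### A.7 Generalization

*Proof of Theorem 4.* Let $E$ be the rotated row space. We have $\mu=s_{\min}^2/n$, $F_0=\|y\|^2/(2n)$ and $\sigma=0$. By Step 1 of §A.3,
$$\|\theta_{t+1}-\theta_t\|=\eta N(p_t)\le C\sqrt{\eta H_t}.$$
By (14), the total path length is therefore at most
$$\frac{C\sqrt{\eta F_0}}{\gamma}\le C\sqrt{\frac{F_0}\mu}\le C\frac{\|y\|}{s_{\min}} .$$
Hence the iterates converge. The limit interpolates, so $\theta_\infty=R\theta_{\rm mn}+J$ with $J\in E^\perp$ and $\|J\|\le C\|y\|/s_{\min}$.

The two predictions differ by $\langle Rx_\perp,J\rangle$, where $x_\perp$ is the projection of $x$ onto $\ker X$. Condition on $XR^T$. This determines $E$, whether $E$ is generic, and $J$. It leaves $Rx_\perp$ uniform on the sphere of radius $\|x_\perp\|$ in $E^\perp$. The conditional second moment of the difference is therefore
$$\frac{\|x_\perp\|^2\|J\|^2}{d-n},$$
and $d-n\ge d/2$. ∎
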